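# The Accuracy Cost of Arbitrage Freeness under Personalized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Cao and Yoshikawa proposed a data market in which owners bound their own privacy losses, the broker spends these bounds in a fixed pattern, and prices depend on variance and are arbitrage free. We determine how accurate such a market can be. We compare the root-mean-square error of its answers to linear queries with that of any offline allocation of the same bounds, under additive accounting of pure personalized differential privacy. Our bounds are worst-case over markets with $n$ owners, subadditive compensation functions within a factor $H$ of each other, and privacy bounds within a factor $K$ of each other, the smallest being at most 1.

First, the protocols of Zheng et al. lose a factor $\Omega(\min\{K,\sqrt n\})$. Second, when answers are sold at cost, the best arbitrage-free pattern protocol loses $\Theta(\min\{K^{1/3},\sqrt n\})$, even for $H=1$. Third, among all arbitrage-free protocols whose posted prices lie between cost and $\Lambda$ times cost, the optimal factor is
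$$\Theta\big(1+\min\{(K/\Lambda)^{1/3},\ (H/\Lambda)^{1/4},\ \sqrt n\}\big).$$
The last two lower bounds cover every perturbation mechanism and survive partial arbitrage freeness. The matching protocols are online and fully arbitrage free. Finally, the factor becomes constant if the broker sells a finite menu of tiers and arbitrage is judged by error instead of variance.

## 1 Introduction

### 1.1 Background

A market for personal data serves three parties. Buyers want accurate statistics, owners want to limit their privacy loss and be paid for it, and the broker needs prices that cannot be circumvented. Li et al. [2] showed how to price noisy linear queries so that no buyer obtains a given variance more cheaply by combining other answers. This property is *arbitrage freeness*.

Zheng, Cao and Yoshikawa [1] let each owner set a bound on her total privacy loss. To keep prices arbitrage free, they spend the bounds in a *pattern*: the ratios between the owners' losses are the same in every sale, up to an exchange of positions. They also introduce *partial* arbitrage freeness, which constrains only a range of variances.

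### 1.2 Gaps and Challenges

The conditions in [1] are sufficient ones, and the protocols are compared experimentally. Three difficulties arise in asking how much better a protocol could be.

First, a benchmark is needed. The experiments in [1] count the privacy loss traded, which does not say what buyers receive. Variance alone does not say so either, since a constant answer has variance zero. We keep the market's variance-based prices but judge answers by root-mean-square error. The same measure, squared, appears in [1, Example 3].

Second, patterns and arbitrage freeness are imposed together, so it is unclear which is costly. A lower bound must allow every mechanism, every pattern and every sequence of exchanges.

Third, prices in [1] equal the total compensation, up to a flat profit rate. A constraint on prices is therefore a constraint on how much privacy is consumed, and it can conflict with the owners' bounds.

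### 1.3 Contribution

We call the worst-case factor by which a protocol's error exceeds that of an offline allocation its *error ratio*. Section 2 gives the model, with $n,K,H,\Lambda$ as in the abstract.

First, we show that patterns and arbitrage freeness are each cheap alone but expensive together. Table 1 gives the simplest case.

**Table 1.** Optimal worst-case error ratio for identical subadditive compensation functions, sales at cost, and $n$ sufficiently large in terms of $K$.

| Requirements on the protocol | Error ratio |
|---|---|
| Arbitrage free | $\Theta(1)$ |
| Pattern | $\Theta(1+\log K)$ |
| Arbitrage free and pattern | $\Theta(K^{1/3})$ |
| Pattern and Sample mechanism (all four protocols of [1]) | $\Omega(K)$ |

The cube root is also the exact limit of the general method of [1, Thm. 2]. We attain it while spending privacy in proportion to the owners' bounds. This is the pattern that [1] regards as ideal but cannot always use.

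Second, we determine the optimal ratio of all arbitrage-free protocols, up to an absolute constant, jointly in $n,K,H$ and $\Lambda$. Abandoning patterns helps precisely when $H$ is small compared with $K^{4/3}$ and $n^2$ (for sales at cost).

Third, we trace the loss to the definition of arbitrage, which treats answers of equal variance as the same good even if their biases differ. A tiered menu has constant ratio for arbitrary increasing compensation functions, and no cheaper purchasing strategy matches the error guaranteed by a tier.

Section 3 presents the lower bounds and Section 4 the matching protocols. Section 5 relaxes the pricing requirement. Sections 6 and 7 discuss related work and conclude. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Preliminaries

**Database and queries:** Owner $i\in[n]$ holds a row $D[i]\in[d]$, where $d\ge2$. A linear query $q\in\mathbb R^d$ has answer $q(D)=\sum_i q_{D[i]}$ and sensitivity $\Delta q=\max_l q_l-\min_l q_l$. Constant queries are public and free, so we consider sales with $\Delta q>0$. The *error* of a random answer $\tilde y$ is
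$$\mathrm{err}(\tilde y)=\frac1{\Delta q}\max_D\sqrt{\mathbb E(\tilde y-q(D))^2}.$$
With $\bar q=(\max_l q_l+\min_l q_l)/2$, the constant guess $n\bar q$ has error $n/2$.

**Personalized differential privacy (PDP):** A mechanism is $\epsilon$-PDP, for a *loss vector* $\epsilon\in[0,\infty)^n$, if changing row $i$ multiplies the probability of any event by at most $e^{\epsilon_i}$ [3]. As in [1], the loss charged to an owner is this parameter. It need not be the smallest valid one.

**Sample mechanism [3]:** Let $\theta=\max_i\epsilon_i$. The mechanism keeps row $i$ with probability $(e^{\epsilon_i}-1)/(e^\theta-1)$, evaluates $q$ on the kept rows, and adds $\mathrm{Lap}(\Delta q/\theta)$. For equal losses it is the Laplace mechanism.

**Weighted Laplace mechanism [4–6]:** Given $\epsilon$ and a scale $\tau>0$, put $w_i=\min\{1,\tau\epsilon_i\}$ and return
$$\tilde y=n\bar q+\sum_i w_i(q_{D[i]}-\bar q)+\mathrm{Lap}(\tau\Delta q).$$
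Row $i$ moves the center by at most $w_i\Delta q$, so the mechanism is $\epsilon$-PDP. Its variance is $2\tau^2(\Delta q)^2$. If at most $r$ weights are below 1, its bias is at most $r\Delta q/2$, and
$$\mathrm{err}(\tilde y)\le\sqrt{2\tau^2+r^2/4}.\tag{1}$$

### 2.2 Market Setup

**Data owners:** The public bounds are $0<b_1\le\dots\le b_n$, and we assume $b_1\le1$ throughout. Owner $i$ receives $\mu_i(\epsilon_i)$ per sale, where $\mu_i$ is continuous and strictly increasing with $\mu_i(0)=0$. Except in Section 5.2, $\mu_i$ is also subadditive. In an *$(n,K,H)$-market*, $b_n\le Kb_1$ and $\mu_i\le H\mu_j$ pointwise for all $i,j$. We allow $H=\infty$.

**The broker:** Before trading, a *protocol* posts a set of items $(q,v)$ and their prices $\Pi(q,v)$. To sell $(q,v)$, it chooses a loss vector $\epsilon$ and an $\epsilon$-PDP mechanism whose worst-case variance is $v$. These choices do not depend on the data, and each sale uses fresh randomness. The loss vectors of all sales must sum to at most $b$.

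The protocol has *markup* $\Lambda\ge1$ if every sale satisfies
$$\sum_i\mu_i(\epsilon_i)\le\Pi(q,v)\le\Lambda\sum_i\mu_i(\epsilon_i).$$
It sells *at cost* if $\Lambda=1$. A flat profit rate only rescales $\Pi$ and is equivalent to this case.

**Definition 1 (Arbitrage Freeness [1,2]).** A function $\Pi$ is arbitrage free if $\Pi(q,v)\le\sum_j\Pi(q_j,v_j)$ for all posted items and real $a_j$ with $\sum_j a_jq_j=q$ and $\sum_j a_j^2v_j\le v$.

Posting only a range of variances gives partial arbitrage freeness. We say *fully* arbitrage free when every item with $v>0$ is posted.

**Definition 2 (Pattern and Separable Protocols).** A *pattern protocol* fixes a nonzero $\rho\in[0,\infty)^n$ before trading, and each loss vector is a multiple of a permutation of $\rho$. A protocol is *separable* if each loss is a fixed function $\epsilon_i(q,v)$ of the item, and this function is itself arbitrage free.

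The four protocols of [1], with or without PatternExchange, are pattern protocols that use the Sample mechanism. Every protocol certified by [1, Thm. 2] is separable: the proof there expresses each loss as an increasing subadditive function of $\|q\|^2/v$, for a seminorm $\|\cdot\|$.

**Data buyers:** A *demand* $(q_t,\alpha_t)$ asks for error at most $\alpha_t$. A finite sequence of demands is *feasible* if some PDP mechanisms, one per demand, meet all of them with loss vectors summing to at most $b$. Prices play no role in this benchmark.

**Design goal:** We seek the smallest possible ratio in the following sense.

**Definition 3 (Error Ratio).** A protocol has error ratio $R\ge1$ if, on every feasible sequence, it sells one answer of error at most $R\alpha_t$ for each demand with $R\alpha_t<n/2$.

The constant guess already meets the remaining demands within a factor $R$. Our lower bounds allow the protocol to see the entire sequence once it has fixed its prices and its pattern. Our protocols see only the current demand.

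## 3 Limits of Personal Data Trading

### 3.1 What the Bounds Can Supply

Ghosh and Roth [4, Thm. 3.1] showed that error $\alpha$ requires losses of order $1/\alpha$ from all but $O(\alpha)$ owners. We need a version with the standard deviation in place of the error.

**Lemma 1.** *Let $\tilde y$ be an $\epsilon$-PDP answer with worst-case variance $\sigma^2(\Delta q)^2$. Let $S$ be a nonempty set of at least $8\,\mathrm{err}(\tilde y)$ owners, with mean loss $\bar\epsilon$. If $\bar\epsilon\le1$, then $\bar\epsilon\sigma\ge1/5$.*

Call $s_t=8\alpha_t$ the *size* of a demand. For $s>0$, write $B(s)=b_{\min\{\lceil s\rceil,n\}}/b_1\in[1,K]$.

**Lemma 2.** *In a feasible sequence, every size exceeds 1, and*
$$\sum_{t:\,s_t\le i}\frac1{s_t}\le b_i\qquad(i\in[n]).\tag{2}$$
*Moreover, for every nonincreasing $\phi:[1,K]\to[0,\infty)$,*
$$\sum_{t:\,s_t\le n}\frac{\phi(B(s_t))}{s_t}\le b_1\Big(\phi(1)+\int_1^K\phi(z)\,dz\Big).\tag{3}$$

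### 3.2 Lower Bounds

**Theorem 1.** *Let $R,\Lambda\ge1$ and $n\ge(15R)^2$. In each case below there is an $(n,K,H)$-market, with two distinct bounds and linear compensation functions, in which no protocol of the stated kind has error ratio $R$.*

1. *Arbitrage-free protocols with markup $\Lambda$, if $K\ge\Lambda(15R)^3$ and $H\ge\Lambda(15R)^4$.*
2. *Arbitrage-free pattern protocols with markup $\Lambda$, if $K\ge\Lambda(15R)^3$ and $H=1$.*
3. *Separable protocols, if $K\ge(15R)^3$ and $H=1$.*
4. *Pattern protocols using the Sample mechanism, with any prices, if $K\ge15R$ and $H=1$.*

**Remark 1 (Intuition behind Theorem 1).** Suppose $k$ conservative owners have bound about $R/k$, and the others have bounds $K$ times larger. One *fine* demand, of error about $k/R$, needs the conservative owners. Alternatively, the others can supply about $RK$ *coarse* demands, of error about $k$.

Averaging about $R^4$ coarse answers reaches the variance of the fine answer. So the coarse answers together must cost about $K/R^3$ times as much as the fine one. Under a pattern, the conservative owners' loss grows by this factor too. A general protocol can direct the money to the other owners, but only if their bounds are worth enough. This gives the condition on $H$.

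**Remark 2.** The proof only averages answers that the protocol sells in a single run. The attack therefore fits within the privacy bounds, and restricting the posted range of variances does not prevent it.

## 4 Arbitrage-Free Trading Protocols

Following [1], we describe a protocol by its allocation module, *BudgetAlloc*, and its perturbation module, *PerturbMech*. The latter is always the weighted Laplace mechanism, so we specify only its scale. An item has *precision* $x=2(\Delta q)^2/v=\tau^{-2}$. Prices are certified by the following known fact [2, Thm. 15 and Prop. 16].

**Lemma 3.** *If $P$ is nondecreasing and subadditive with $P(0)=0$, then $\Pi(q,v)=P(2(\Delta q)^2/v)$ is arbitrage free.*

### 4.1 Optimal Pattern: ProportionalTrading

Put $c=K^{1/3}$ and $\phi(z)=\max\{z^{-3/2},1/K\}$. For $0\le l\le\lfloor\log_2n\rfloor$, define
$$\theta_l=\frac{\phi(B(2^l))}{4\cdot2^l},\qquad F(\theta)=\frac1{80c^2}\sum_l4^{-l}g(\theta/\theta_l),\qquad g(u)=\frac{u^3}{(1+u)^2}.$$

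**BudgetAlloc:** An item of precision $x$ has losses $\epsilon_i=B(i)F^{-1}(x)$ and is sold at cost. A demand with $2^{j-1}<s_t\le2^j$ receives precision $F(\theta_j)$.

**PerturbMech:** The scale is $\tau=x^{-1/2}$.

For small $n$ we use a simpler protocol, *CutoffTrading*. It charges $\sqrt x$ to each owner $i\ge\lceil\sqrt n\rceil$ and nothing to the others, and sells at cost. A demand receives scale $\tau=s_t$.

**Theorem 2.** *In every $(n,K,\infty)$-market, ProportionalTrading has error ratio $416K^{1/3}$ and CutoffTrading has error ratio $12\sqrt n$. Both are separable, fully arbitrage-free pattern protocols that sell at cost.*

**Remark 3.** ProportionalTrading exhausts all bounds at the same rate and never exchanges pattern elements. Since $F$ is smooth, increasing and convex with $F(0)=0$, its utility function $2(\Delta q)^2/F(\theta)$ meets the conditions of [1, Thm. 2] for nonconstant queries. The same holds for CutoffTrading, with $F(\theta)=\theta^2$. By Theorem 1(3), no protocol certified by that theorem has a worst-case ratio of smaller order than the better of these two.

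### 4.2 Beyond Patterns: RampTrading

Exempting an expensive owner abruptly makes the price fall too fast. RampTrading reduces her payment gradually as answers become coarser. Put
$$c=\max\big\{1,\min\{(K/\Lambda)^{1/3},(H/\Lambda)^{1/4}\}\big\},\qquad\lambda(u)=\min\Big\{1,\ \frac uc,\ \frac1{2K}+(u-1)_+\Big\}.$$

**BudgetAlloc:** Items are indexed by $s>0$. Owner $i$ is paid $p_i(s)=\mu_i(1/s)\lambda(i/s)$ and is charged the loss $\mu_i^{-1}(p_i(s))$. A demand receives the item with $s=2s_t$.

**PerturbMech and price:** Let $C(s)=\sum_ip_i(s)$ and $\psi(s)=\sup_{0<u\le s}u^2C(u)$. The scale and the price are given by
$$\tau(s)^2=\max\Big\{s^2,\frac{\psi(s)}{\Lambda C(s)}\Big\},\qquad\pi(s)=\frac{\psi(s)}{\tau(s)^2}.$$

**Theorem 3.** *In every $(n,K,H)$-market and for every $\Lambda\ge1$, RampTrading is fully arbitrage free, has markup $\Lambda$, and has error ratio $80c$.*

**Corollary 1 (of Theorems 1–3).** *Take the best error ratio in each $(n,K,H)$-market, and then the worst market.*

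1. *For arbitrage-free protocols with markup $\Lambda$, the result lies between $X/15$ and $80\max\{1,X\}$, where $X=\min\{(K/\Lambda)^{1/3},(H/\Lambda)^{1/4},\sqrt n\}$.*
2. *For arbitrage-free protocols that sell at cost and are pattern protocols or separable, it lies between $Y/15$ and $416Y$, where $Y=\min\{K^{1/3},\sqrt n\}$.*

*Both statements hold for full and for partial arbitrage freeness.*

## 5 Trading Protocols with Relaxed Pricing

### 5.1 Patterns Alone

Without arbitrage freeness, a pattern costs only a logarithm.

**Theorem 4.** *Every $(n,K,\infty)$-market has a pattern protocol that sells at cost and has error ratio $12(1+\ln K)$. Conversely, suppose $1\le R\le\frac1{15}\log_2K$ and $n\ge\lceil24R\rceil^{\lfloor\log_2K\rfloor+1}$. Then in some $(n,K,1)$-market no pattern protocol has error ratio $R$, whatever its prices.*

### 5.2 Pricing by Error: TieredTrading

Definition 1 was designed for unbiased answers [2]. Averaging biased answers reduces their variance but may leave the bias intact. The broker can avoid Theorem 1 by guarding against only those attacks that reproduce the error of a posted product.

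**BudgetAlloc and PerturbMech:** There is one tier for each integer $j\ge1$ with $3\cdot4^j<n$. Tier $j$ charges nothing to owners $i\le4^j$ and $4^{-j}$ to the others. It uses scale $4^j$ and is sold at cost. This is the Ghosh–Roth mechanism [4, Thm. 3.3], with the exempt owners chosen by their bounds. By (1), it guarantees error $E_j=\frac32\cdot4^j$. A demand with $4^{j-1}<s_t\le4^j$ receives tier $j$.

**Theorem 5.** *In every market, with compensation functions that need not be subadditive, TieredTrading has error ratio 48. A buyer who always spends less than the price of tier $j$ cannot estimate any nonconstant linear query with error at most $E_j$. This holds even if she chooses queries adaptively and combines the answers arbitrarily.*

## 6 Related Work

Li et al. [2] introduced variance-based arbitrage freeness and required each owner's payment to be arbitrage free. For linear compensation, this requirement is our notion of separability. Chen et al. [7] characterized arbitrage-free model prices by monotonicity and subadditivity in the precision. We also borrow their device of making the price per unit of precision nonincreasing. Lin and Kifer [8] and Wu et al. [9] define arbitrage through the information that a buyer obtains, and Section 5.2 is in that spirit. None of these works addresses personal bounds on total privacy loss. Zheng et al. [1,10] do, and give sufficient conditions and experiments. We know of no earlier competitive guarantee or lower bound for their model.

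For a single query, Ghosh and Roth [4] determined the necessary losses up to constants. Lemma 1 combines their argument with the Hammersley–Chapman–Robbins inequality. Weighting rows to personalize privacy appears in [5,6], and weighted estimators for a population mean are analyzed in [11,12]. Cyffers and Ziani [13] compare such estimators with a single privacy threshold. Their logarithmic separation uses geometrically spaced privacy levels, as does Theorem 4, but concerns one release. Du et al. [14] allocate personalized budgets over streams, without prices.

## 7 Conclusion

For large markets that sell at cost with variance-based arbitrage-free prices, the worst-case error ratio of the protocols in [1] can be improved from $\Omega(K)$ to $\Theta(K^{1/3})$. No pattern protocol does better. Other allocations achieve $\Theta(\min\{K^{1/3},H^{1/4}\})$, and this is optimal. The bounds concern prices posted before trading, additive privacy accounting, and one answer per demand. Our constants are not optimized, and we claim no numerical gain at the small value $K=16$ used by default in the experiments of [1].

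## Appendix A: Missing Proofs

### Proof (Lemma 1)

Rescale so that $\Delta q=1$. By Markov's inequality, the set $S'=\{i\in S:\epsilon_i\le2\bar\epsilon\}$ has at least $|S|/2$ elements. Start with every row at a minimizer of $q$, and switch the rows of $S'$ to a maximizer one at a time. The true answer rises by $|S'|$. Hence the expected output rises by at least $|S'|-2\,\mathrm{err}(\tilde y)\ge|S'|/2$, and some switch raises it by at least $1/2$.

Let $Z$ be the likelihood ratio of the output after this switch to the output before it. Under the earlier law, $\mathbb EZ=1$ and $e^{-2\bar\epsilon}\le Z\le e^{2\bar\epsilon}$. Expanding $\mathbb E(e^{2\bar\epsilon}-Z)(Z-e^{-2\bar\epsilon})\ge0$ gives $\operatorname{Var}Z\le4\sinh^2\bar\epsilon$. By Cauchy–Schwarz,
$$\tfrac12\le\operatorname{Cov}(\tilde y,Z)\le2\sigma\sinh\bar\epsilon.$$
For $\bar\epsilon\le1$ we have $\sinh\bar\epsilon\le\frac54\bar\epsilon$, which proves the claim. ∎

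### Proof (Lemma 2)

Consider mechanisms that witness feasibility. For the $t$-th one, $\sigma\le\alpha_t$. If $s_t\le1$, then Lemma 1 with $S=\{1\}$ and $b_1\le1$ gives $\alpha_t\ge1/5$, a contradiction. So $s_t>1$.

If $s_t\le i$, Lemma 1 with $S=[i]$ shows that the mean loss on $[i]$ is at least $\min\{1,1/(5\alpha_t)\}\ge1/s_t$. These means sum to at most $b_i$, which proves (2).

Order the demands of size at most $n$ by size, and put $y_t=b_1^{-1}\sum_{u\le t}1/s_u$, with $y_0=0$. By (2), $y_t\le B(s_t)\le K$. Hence
$$\frac{\phi(B(s_t))}{s_t}\le b_1\int_{y_{t-1}}^{y_t}\phi(\max\{1,y\})\,dy.$$
Summing proves (3). ∎

### Proof (Lemma 3)

Sensitivity is a seminorm. Under the conditions of Definition 1, Cauchy–Schwarz gives
$$\Delta q\le\sum_j|a_j|\Delta q_j\le\sqrt v\Big(\sum_j(\Delta q_j)^2/v_j\Big)^{1/2}.$$
Thus the precisions satisfy $x\le\sum_jx_j$, and $P(x)\le\sum_jP(x_j)$. ∎

### Proof (Theorem 1)

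**The market.** Let $k=\lfloor n/(12R)\rfloor$ and $\beta=12R/k$. Since $n\ge225R^2$, we have $k\ge12R$. Therefore $\beta\le1$ and $12Rk\le n\le13Rk$.

The first $k$ owners are *conservative* and have bound $\beta$. The others have bound $K\beta$. All compensation functions are $\mu_i(z)=z$, except that in case 1 the conservative owners have $\mu_i(z)=hz$, where $h=\Lambda(15R)^4\le H$. All demands use $q=(1,0,\dots,0)$.

**Two feasible sequences.** The *fine* sequence is a single demand of error $\sqrt2/\beta$. The Laplace mechanism with loss $\beta$ meets it.

The *coarse* sequence has $N=\lfloor12RK\rfloor\ge11RK$ demands of error $3k/2$. For each, charge 0 to the conservative owners and $1/k$ to the others, and use scale $k$. By (1), this meets the demand. The total loss is $N/k\le K\beta$.

Suppose a protocol has ratio $R$. It must serve the fine demand with error at most $R\sqrt2/\beta\le k/8$. It must serve each coarse demand with error at most $3Rk/2\le n/8$.

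**The fine sale.** Let $v_*$ be its variance, and let $\bar\epsilon$ be the mean of its $k$ smallest losses. This is at most the mean loss of the conservative owners, so $\bar\epsilon\le\beta\le1$. Lemma 1 gives $\bar\epsilon^2v_*\ge1/25$. Consequently,
$$v_*\ge\frac1{25\beta^2},\qquad\bar\epsilon v_*\ge\frac1{25\beta}.$$

**Averaging the coarse sales.** Their variances $v_t$ are at most $V=(3Rk/2)^2=324R^4/\beta^2$. Also $v_*\le(k/8)^2\le V$. Put $m=\lceil V/v_*\rceil\le2V/v_*$. The preceding bounds give $m\le16200R^4$ and $\bar\epsilon/m\ge\beta/(16200R^4)$. Hence
$$\frac Nm\,\bar\epsilon\ge\frac{K\beta}{1500R^3}.\tag{4}$$

In cases 1–3, $N\ge11R(15R)^3\ge m$. Any $m$ coarse items, with coefficients $1/m$, give variance at most $V/m\le v_*$. Let $\Gamma$ be any arbitrage-free function on the posted items. Applying Definition 1 to the $m$ coarse sales with the smallest values of $\Gamma$ yields
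$$\sum_{t=1}^N\Gamma(q,v_t)\ge\frac Nm\,\Gamma(q,v_*).\tag{5}$$

**Case 1.** Take $\Gamma=\Pi$. The fine price is at least $hk\bar\epsilon$. The total compensation in the coarse run is at most $hk\beta+nK\beta$. By (4) and (5),
$$\frac{hkK\beta}{1500R^3}\le\Lambda(hk\beta+13RkK\beta).$$
Dividing by the left side gives the contradiction
$$1\le\frac{1500\Lambda R^3}{K}+\frac{19500\Lambda R^4}{h}\le\frac{1500}{15^3}+\frac{19500}{15^4}<1.$$

**Case 2.** Let $\theta_*$ and $\theta_t$ be the multipliers of $\rho$ in the fine and coarse sales. Let $\bar\rho$ be the mean of the $k$ smallest entries of $\rho$, so that $\bar\epsilon=\theta_*\bar\rho$. A sale with multiplier $\theta$ costs $\theta\sum_i\rho_i$. Thus (5), with $\Gamma=\Pi$, gives $\Lambda\sum_t\theta_t\ge(N/m)\theta_*$.

Whatever permutations are used, the mean total loss of the conservative owners in the coarse run is at least
$$\bar\rho\sum_t\theta_t\ge\frac{N\bar\epsilon}{\Lambda m}\ge\frac{K\beta}{1500\Lambda R^3}>\beta.$$
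This violates a bound.

**Case 3.** The function $\Gamma=\frac1k\sum_{i\le k}\epsilon_i$ is arbitrage free, and $\Gamma(q,v_*)\ge\bar\epsilon$. By (4) and (5), the mean total loss of the conservative owners is at least $K\beta/(1500R^3)>\beta$.

**Case 4.** Normalize $\max_i\rho_i=1$, and define $\bar\rho$ and $\theta_t$ as in case 2. By convexity, $(e^{\rho_i\theta}-1)/(e^\theta-1)\le\rho_i$. On the database whose rows all equal 1, the bias therefore has magnitude at least $\sum_i(1-\rho_i)$. The fine sale forces this sum to be at most $k/8$, so $\bar\rho\ge7/8$.

Lemma 1 with $S=[n]$ gives $\theta_t\ge2/(15Rk)$ for every coarse sale. The mean total loss of the conservative owners is thus at least
$$11RK\cdot\frac78\cdot\frac2{15Rk}=\frac{77K}{720R}\,\beta>\beta.\qquad∎$$

### Proof (Theorem 2)

**Prices.** We have $g(0)=g'(0)=0$ and $g''(u)=6u/(1+u)^4$. So $F$ is a convex increasing bijection of $[0,\infty)$, and $F^{-1}$ is concave and subadditive. Each loss $B(i)F^{-1}(x)$ is nondecreasing and subadditive in $x$, and so is the cost $\sum_i\mu_i(B(i)F^{-1}(x))$. Lemma 3 gives separability and full arbitrage freeness.

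**Privacy bounds.** A demand that must be served has $2^j<16\alpha_t<n$, so $\theta_j$ is defined. Also $\theta_j\le\phi(B(s_t))/(4s_t)$. Since $\phi(1)+\int_1^K\phi\le4$, inequality (3) bounds the sum of all multipliers by $b_1$. Owner $i$ therefore loses at most $B(i)b_1=b_i$.

**Error.** For $z\ge1$,
$$z\phi(z)=\max\{z^{-1/2},z/c^3\}\ge1/c,\qquad z^2\phi(z)\ge1.$$
Fix $j$, and write $z=B(c2^j)$, $\phi_l=\phi(B(2^l))$ and $T=(\phi_jz)^2$. The sequence $\phi_l$ is nonincreasing, and $\phi_l\ge\phi(z)$ whenever $2^l\le c2^j$. Hence
$$\phi_lz\ge1/c\quad\text{if }2^l\le c2^j,\qquad T\ge1/c^2,\qquad T\ge\phi_j.$$

We now bound
$$80\cdot4^jF(\theta_j)=\sum_l c^{-2}4^{j-l}\,g\big(2^{l-j}\phi_j/\phi_l\big)$$
in three ranges, using $g(u)\le\min\{u^3,u\}$.

- If $l<j$, the term is at most $2^{l-j}/c^2\le2^{l-j}T$. These terms sum to at most $T$.
- If $2^j\le2^l\le c2^j$, the term is at most $2^{j-l}\phi_j/(c^2\phi_l)$. This is at most $2^{j-l}T$, because $1/c^2\le(\phi_jz)(\phi_lz)$. These terms sum to at most $2T$.
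- If $2^l>c2^j$, then $\phi_l\ge c^{-3}$ bounds the term by $2^{j-l}c\phi_j$. These terms sum to at most $2\phi_j\le2T$.

Thus $F(\theta_j)\le T/(16\cdot4^j)=(\theta_jz)^2$. The scale $\tau=F(\theta_j)^{-1/2}$ therefore satisfies $\tau\theta_jB(i)\ge1$ for every $i\ge c2^j$. At most $c2^j$ weights are below 1.

The term $l=j$ alone gives $F(\theta_j)\ge1/(320c^24^j)$. By (1), the error is at most
$$c2^j\sqrt{640+1/4}<52cs_t=416c\alpha_t.$$

**CutoffTrading.** Lemma 3 applies because $\sqrt x$ is increasing and subadditive. A demand with $12\sqrt n\,\alpha_t<n/2$ has $s_t<\sqrt n$. Inequality (2) at $i=\lceil\sqrt n\rceil$ shows that the losses $1/s_t$ respect all bounds. Fewer than $\sqrt n$ owners are exempt and $s_t>1$, so (1) gives error at most $\frac32s_t\sqrt n=12\sqrt n\,\alpha_t$. ∎

### Proof (Theorem 3)

Monotonicity and subadditivity give
$$\mu_i(ay)\le\lceil a\rceil\mu_i(y)\le2a\mu_i(y)\qquad(a\ge1,\ y\ge0).\tag{6}$$

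**Comparing costs.** Define
$$\bar C(s)=\sum_i\mu_i(1/s)\min\{1,i/(cs)\}\ge C(s).$$
We have $u^2\bar C(u)=\sum_iu\mu_i(1/u)\min\{u,i/c\}$. By (6), this is at most $2s^2\bar C(s)$ for $u\le s$. Hence
$$\psi(s)\le2s^2\bar C(s).\tag{7}$$

The summands of $C(s)$ and $\bar C(s)$ can differ only when $i<2s$. When they differ, the coefficient of $\mu_i(1/s)$ is at least $1/(2K)$ in $C$ and at most $2/c$ in $\bar C$. Since $c\le K$, it follows that
$$\bar C(s)\le(4K/c)\,C(s).\tag{8}$$

It also follows that $\bar C(s)-C(s)\le(4s/c)\max_i\mu_i(1/s)$. If $n\ge4cs$, then at least $2cs$ owners have $i\ge2cs$, and for them $\lambda(i/s)=1$. So $C(s)\ge2cs\min_i\mu_i(1/s)$, and
$$\bar C(s)\le(1+2H/c^2)\,C(s)\qquad\text{if }n\ge4cs.\tag{9}$$

**Prices.** The function $C$ is positive, continuous and strictly decreasing. The function $\psi$ is positive, continuous and nondecreasing. Therefore $\tau$ is continuous and strictly increasing. By (7) and (8), $s^2\le\tau(s)^2\le8Ks^2$. Thus every variance corresponds to exactly one $s$.

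The price is
$$\pi(s)=\min\{\psi(s)/s^2,\ \Lambda C(s)\},\qquad\text{where}\quad\psi(s)/s^2=\sup_{0<a\le1}a^2C(as).$$
This shows that $C\le\pi\le\Lambda C$ and that $\pi$ is nonincreasing in $s$.

Write the price as $P(x)$, with $x=\tau(s)^{-2}$ and $P(0)=0$. Then $P$ is nondecreasing, and $P(x)/x=\psi(s)$ is nonincreasing in $x$. Consequently, for $x,y>0$,
$$P(x+y)=x\frac{P(x+y)}{x+y}+y\frac{P(x+y)}{x+y}\le P(x)+P(y).$$
Lemma 3 gives full arbitrage freeness.

**Privacy bounds.** Every loss is at most $1/s$. If $s>i$, then (6) gives $p_i(s)\le\mu_i(1/s)/(2K)\le\mu_i(1/(Ks))$, so owner $i$ loses at most $1/(Ks)$. Demands that must be served have $s_t\le n$ and receive $s=2s_t$. By (2), her total loss is at most
$$\frac12\sum_{t:\,s_t\le i}\frac1{s_t}+\frac1{2K}\sum_{t:\,s_t\le n}\frac1{s_t}\le\frac{b_i}2+\frac{b_n}{2K}\le b_i.$$

**Error.** If $80c\alpha_t<n/2$, then $s=16\alpha_t$ satisfies $n\ge4cs$. By (7)–(9),
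$$\frac{\psi(s)}{\Lambda C(s)s^2}\le\min\Big\{\frac{8K}{\Lambda c},\ 2+\frac{4H}{\Lambda c^2}\Big\}\le8c^2.$$
The last step holds because $c\ge1$, and either $c^3\ge K/\Lambda$ or $c^4\ge H/\Lambda$.

Thus $s^2\le\tau^2\le8c^2s^2$. Every owner $i\ge2cs$ has loss $1/s$ and hence weight 1. By (1), the error is at most $\sqrt{17}\,cs\le80c\alpha_t$. ∎

### Proof (Theorem 4)

**Upper bound.** Let $L=1+\ln K$. For a demand of size $s\le n$, use scale $Ls$ and losses $\epsilon_i=B(i)/(LsB(s))$. The variance determines $s$, so the cost can be posted as the price. Inequality (3), with $\phi(z)=1/z$, shows that all bounds are respected. Every owner $i\ge s$ has weight 1, so (1) gives error at most $\frac32Ls=12L\alpha_t$.

**Lower bound.** Put $A=\lceil24R\rceil$ and $J=\lfloor\log_2K\rfloor+1>15R$. Give owner $i$ the bound $2^{j-1}$, where $j$ is the least index in $[J]$ with $i\le A^j$, or $j=J$ if there is none. Let all compensation functions be $\mu_i(z)=z$.

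For each $j\in[J]$, issue a group of $(2A)^{j-1}$ demands of error $3A^{j-1}$. By (1), each can be met with scale $2A^{j-1}$, by charging $1/(2A^{j-1})$ to the owners $i>A^{j-1}$ only. An owner with bound $2^{j-1}$ then loses at most $\sum_{l\le j}2^{l-2}<2^{j-1}$. So the sequence is feasible.

Suppose a pattern protocol has ratio $R$. Let $\bar\rho_j$ be the mean of the $A^j$ smallest entries of its pattern, and let $\theta_{\rm tot}$ be the sum of its multipliers on this sequence. The bounds of the first $A^j$ owners imply $\theta_{\rm tot}\bar\rho_j\le2^{j-1}$.

An answer in group $j$ has error at most $3RA^{j-1}\le A^j/8$. Lemma 1, applied to its $A^j$ smallest losses, gives $\theta_t\bar\rho_j\ge1/(15RA^{j-1})$. In particular, $\bar\rho_j$ and $\theta_{\rm tot}$ are positive. The multipliers of group $j$ therefore sum to at least
$$\frac{2^{j-1}}{15R\bar\rho_j}\ge\frac{\theta_{\rm tot}}{15R}.$$
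Summing over $j$ gives $J\le15R$, a contradiction. ∎

### Proof (Theorem 5)

A demand assigned to tier $j$ has $E_j<6s_t=48\alpha_t$. If $48\alpha_t<n/2$, then $3\cdot4^j<n$, so the tier exists. Owner $i$ is charged only if $s_t\le4^j<i$, and then loses at most $1/s_t$. By (2), all bounds are respected.

The price $\sum_{i>4^j}\mu_i(4^{-j})$ is positive, independent of the nonconstant query, and strictly decreasing in $j$. A buyer who always spends less than this price can buy only tiers above $j$. Her entire view is then independent of the first $r=\min\{4^{j+1},n\}$ rows.

Setting all these rows to a minimizer of $q$, or all to a maximizer, changes the true answer by $r\Delta q$ and leaves the law of her estimate unchanged. Her error is therefore at least $r/2>E_j$. ∎
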